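# Reversible Rollouts Halve the Variance Exponent of Causal Inference on an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized experiments often expose only a small fraction $p$ of a population to treatment, and the network that carries the spillovers is often unknown. When outcomes are polynomials of degree $\beta$ in the treatments, Cortez, Eichhorn and Yu showed that a staggered rollout still gives an unbiased estimate of the total treatment effect (TTE). For $n$ individuals and maximum degree $d$, their variance bound scales as $d^2/(np^{2\beta})$, apart from observation noise. We keep their model and budget but allow treatment to be withdrawn, and reduce this to $d/(np^{\beta})$. We show that this rate, including its leading constant, is optimal over all adaptive designs and all estimators. We also determine the intermediate rates for networks of bounded influence: among treatment schedules of Vapnik–Chervonenkis dimension $k\le\beta$, the optimal exponent of $1/p$ is exactly $2\beta-k$. It follows that $2^\beta$ measurements are necessary and sufficient for the exponent $\beta$. We also obtain the optimal exponent under any limit on how often an individual may enter treatment.

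## 1 Introduction

A platform that tests a feature on a few of its users wants to know what would happen if all of them received it. When users influence one another, comparing treated and untreated users does not answer this question. Most corrections for such *network interference* need the network. A staggered rollout does not: it measures the average outcome at several treatment levels and extrapolates to full treatment.

This extrapolation is expensive. An interaction among $\beta$ individuals is activated with probability $p^\beta$, so the estimator needs weights of order $p^{-\beta}$. The same weights multiply the sampling fluctuations of the first-order effects, which are activated far more often. These amplified low-order fluctuations dominate the variance.

Many treatments, such as interface changes and prices, can be switched off again. In this work, we use that freedom to cancel the low-order effects in every realization of the experiment, where a rollout cancels them only in expectation. No additional individuals are exposed.

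**Related Work.** Yu, Airoldi, Borgs and Chayes [14] estimate the TTE without the network when effects are additive. Cortez, Eichhorn and Yu [3] handle degree $\beta$ by polynomial interpolation. With equally spaced treatment levels, which minimize their bound, their main theorem gives variance

$$O\Big(\frac{\beta^2d^2Y_{\max}^2+\beta\sigma^2}{n}\Big(\frac{\beta}{p}\Big)^{2\beta}\Big).\tag{1}$$

Here $Y_{\max}$ bounds the effects on an individual and $\sigma^2$ is the noise variance. They mention reversible treatments but do not analyze them. In later work [5], the same authors trade variance for bias by restricting the rollout to a subpopulation. For the unbiased, noiseless case, Remark 4.5 of that paper gives the bound $\beta^{2\beta+2}(d^2+4\beta^3)Y_{\max}^2/(np^{2\beta-1})$. This is the best published dependence on $p$ that we know of for an unknown network.

When the network is known, the SNIPE estimator [4] has variance $d^{O(\beta)}Y_{\max}^2/(np^\beta)$ under a single Bernoulli assignment. That paper also proves a lower bound of order $1/(np^\beta)$ for this design. Kandiros, Harshaw and Sävje [11] and Karwa and Airoldi [12] develop minimax theory over both designs and estimators, for experiments with a single assignment.

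Several of our tools are classical. Random cohorts and inclusion–exclusion are familiar from factorial designs and color-coding [1]. The link between VC dimension and polynomial degree goes back to Frankl and Pach [8]; see also [7]. We also use the Hoeffding decomposition [10], the prior of Hodges and Lehmann [9], balanced Gray codes [2, 13] and soft thresholding [6].

**Contributions.** We embed the estimator of [3] in a family of unbiased, graph agnostic estimators indexed by $k\in\{1,\dots,\beta\}$, whose noiseless variance scales as $d/(np^{2\beta-k})$. At $k=\beta$ this matches the dependence on $p$ that SNIPE obtains with the network, and it is linear in $d$. For networks of bounded influence, we prove that each member of the family is rate optimal among all adaptive procedures whose schedules have dimension at most $k$. For networks of bounded degree and unrestricted schedules, we find the asymptotic minimax risk with its exact constant.

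## 2 Setup

We use the model of [3]. There are $n$ individuals, and individual $i$ has potential outcomes $Y_i:\{0,1\}^n\to\mathbb R$. The estimand is

$$\mathrm{TTE}=\frac1n\sum_{i=1}^n\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).$$

An unknown directed graph gives each $i$ an in-neighborhood $\mathcal N_i$. Its maximum out-degree is $d_{\rm out}$, and $d$ bounds all in- and out-degrees. For a set or tuple $S$ of individuals, write $z_S=\prod_{j\in S}z_j$.

**Assumption 1 (Low-degree neighborhood interference).** For a known $\beta\ge1$,
$$Y_i(\mathbf z)=\sum_{S\subseteq\mathcal N_i,\ |S|\le\beta}c_{i,S}\,z_S .$$

**Assumption 2 (Observations).** If round $t$ has assignment $\mathbf z^t$, we observe $Y^{\rm obs}_{i,t}=Y_i(\mathbf z^t)+\varepsilon_{i,t}$. The $\varepsilon_{i,t}$ are independent centered Gaussians of variance $\sigma^2\ge0$.

As in [3], let $Y_{\max}=\max_i\sum_S|c_{i,S}|$, and let $L_j=\sum_i\sum_{S\ni j}|c_{i,S}|$ be the influence of individual $j$. Put

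$$\bar L^2=\frac1n\sum_jL_j^2,\qquad \Gamma=\min\{d_{\rm out}Y_{\max}^2,\ \bar L^2\}.$$

We consider two classes of models with $Y_{\max}\le Y$.

- The *bounded degree* class $\mathcal D(Y,d)$ has all in- and out-degrees at most $d$.
- The *bounded influence* class $\mathcal I(Y,L)$ has $\bar L\le L$, with no restriction on degrees.

Since $L_j\le dY$ and $\sum_jL_j\le\beta nY$ on the first class, it is contained in $\mathcal I(Y,\sqrt{\beta d}\,Y)$. Self-loops are permitted but not required. If they are required, our lower bounds for $\mathcal D(Y,d)$ hold with $d-1$ in place of $d$.

**Randomized Experiment Design.** A *schedule* is a sequence $\mathbf z^1,\dots,\mathbf z^N$ with one measurement per round, where a baseline counts as a round. A *procedure* chooses each assignment from the earlier observations and its own randomness, and then outputs an estimate. It knows $\sigma$ and the class, but not the graph. It has *budget* $p$ if at most $pn$ individuals are **ever** treated. Constraints on a procedure must hold for every sequence of observations. Its *risk* is its worst-case mean squared error over the class.

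A *spell* is a maximal run of consecutive rounds in which an individual is treated. We write $c_\beta$ and $C_\beta$ for positive constants that depend only on $\beta$.

**Definition 1 (Dimension).** The dimension of a schedule is the largest $k\le\beta$ such that some $k$ individuals receive all $2^k$ combinations of treatments during the schedule.

This is the VC dimension of the treated sets, truncated at $\beta$. A monotone rollout has dimension at most $1$, and requiring dimension at most $\beta$ is no restriction.

## 3 Graph Agnostic Estimators under Reversible Rollout Design

Fix an integer $m\ge\beta$ and put $h=p/m$. Each individual independently joins one of the *cohorts* $1,\dots,m$, each with probability $h$, and otherwise is never treated. As in the Bernoulli rollout of [3], $pn$ individuals are exposed in expectation. Appendix A.3 turns this into a strict budget.

For $A\subseteq[m]$, let $\bar Y(A)$ be the observed average outcome when exactly the cohorts in $A$ are treated. Then $\mathbb E\bar Y(A)=F(|A|h)$, where

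$$F(x)=\frac1n\sum_{i,S}c_{i,S}\,x^{|S|}$$

is the polynomial used in [3]. Let $\Delta$ be the forward difference with step $h$. Newton's interpolation formula gives

$$\mathrm{TTE}=F(1)-F(0)=\sum_{r=1}^\beta\binom{m/p}{r}\Delta^rF(0),\tag{2}$$

where the upper argument of the binomial coefficient may be any real number.

A rollout estimates $\Delta^rF(0)$ along a chain of cohorts. We can instead use a mixed difference over a set $A$ of $r$ cohorts,

$$\partial_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\bar Y(A').$$

This has the same expectation, but every effect of order below $r$ cancels from it identically.

**Partial reversal.** Take $m=\beta$ and $1\le k\le\beta$. Let $P_\ell=\{k,\dots,k+\ell-1\}$, with $P_0=\emptyset$. We measure the sets $A\cup P_\ell$ for $A\subseteq[k-1]$ and $0\le\ell\le\beta-k+1$. This takes

$$N_k=2^{k-1}(\beta-k+2)$$

measurements. With $a_r=\min\{r,k-1\}$, define

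$$D_r=\sum_{A\subseteq[a_r]}\sum_{\ell=0}^{r-a_r}(-1)^{r-|A|-\ell}\binom{r-a_r}{\ell}\bar Y(A\cup P_\ell),\qquad \widehat{\mathrm{TTE}}_k=\sum_{r=1}^\beta\binom{\beta/p}{r}D_r.\tag{3}$$

For $k=1$, this is the equally spaced estimator of [3]. For $k=2$, one runs the same rollout and then withdraws all but the last cohort in reverse order, for $2\beta$ measurements in total.

**Factorial design.** For any $m\ge\beta$, we measure every set of at most $\beta$ cohorts and define

$$\widehat{\mathrm{TTE}}_{{\rm F},m}=\sum_{1\le|A|\le\beta}\theta_{|A|}\,\partial_A,\qquad\theta_r=\binom{m/p}{r}\Big/\binom mr.\tag{4}$$

### 3.1 Theoretical Results and Discussion

**Theorem 2.** *For every $p\in(0,1]$ and $1\le k\le\beta$, the partial reversal schedule has dimension at most $k$, and $\widehat{\mathrm{TTE}}_k$ is unbiased with*

$$\operatorname{Var}\big[\widehat{\mathrm{TTE}}_k\big]\le(2e)^{2\beta}\Big(\frac{\Gamma}{np^{2\beta-k}}+\frac{\sigma^2}{np^{2\beta}}\Big).$$

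Compared with (1), the choice $k=\beta$ replaces $d^2p^{-2\beta}$ by $d_{\rm out}\,p^{-\beta}$, and $\beta^{2\beta}$ by a single exponential. Repeating each measurement $R$ times divides the noise term by $R$. The next theorem shows that both terms are optimal for every $k$.

**Theorem 3.** *Let $1/n\le p\le1/2$, $L\ge Y>0$ and $1\le k\le\beta$. Let $\mathcal R_k$ be the minimax risk on $\mathcal I(Y,L)$ over all procedures with budget $p$, $N$ measurements and dimension at most $k$. Put*

$$\rho=\frac{L^2}{np^{2\beta-k}}+\frac{\sigma^2}{nNp^{2\beta}}.$$

*Then $\mathcal R_k\ge c_\beta\min\{\rho,\,4^{-kN}Y^2\}$. If $N\ge N_k$, then also $\mathcal R_k\le C_\beta\,\rho$.*

Thus, for $N\ge N_k$ and all sufficiently large $n$, the minimax risk equals $\rho$ up to factors that depend only on $\beta$. In this regime, extra rounds and adaptivity improve the order of the first term only if they raise the dimension. We call $2\beta-k$ the *budget exponent*.

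**Corollary 4.** *In the setting of Theorem 3:*

1. *The budget exponent $\beta$ is attainable with $2^\beta$ measurements. With $2\le N<2^\beta$ measurements, the exponent is at least $2\beta-\lfloor\log_2N\rfloor>\beta$.*
2. *Suppose that $N\ge2^\beta$, and replace the dimension constraint by a limit of $s\ge1$ spells per individual. Then the minimax risk satisfies both bounds of Theorem 3 with*
$$k=\max\{j\le\beta:\ 2^{j-1}\le sj\}.$$

For example, one spell per individual gives the exponent $2\beta-2$ whenever $\beta\ge2$. Two spells give the best possible exponent $\beta$ for all $\beta\le4$.

The factorial estimator has a sharper constant. Let $\kappa_m=\prod_{i=0}^{\beta-1}\frac{m}{m-i}$, so that $\kappa_\beta\le e^\beta$ and $\kappa_m\to1$ as $m\to\infty$.

**Theorem 5.** *For every $p\in(0,1]$ and $m\ge\beta$, the estimator $\widehat{\mathrm{TTE}}_{{\rm F},m}$ is unbiased with variance at most*

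$$\kappa_m\,\frac{\Gamma}{n}\,(p^{-\beta}-1)+\frac{\sigma^2}{n}\Big(\frac{2em}{\beta p}\Big)^{2\beta}.$$

**Theorem 6.** *Let $\beta\le d\le n$ and $G=\lfloor n/d\rfloor$. Let $\mathcal R$ be the minimax risk on $\mathcal D(Y,d)$ over all procedures with budget $p$ and $N$ measurements. For every $N$ and $\sigma$,*

$$\mathcal R\ge\Big(\frac{dG}{n}\Big)^2\,\frac{Y^2(1-p^\beta)}{\big(1+\sqrt{Gp^\beta}\big)^2}.\tag{5}$$

*Moreover, fix $\beta$. Along any sequence with $p\le1/2$, $np^\beta/d\to\infty$, $N\to\infty$ and $\sigma^2=o(Ndp^\beta Y^2)$,*

$$\mathcal R=(1+o(1))\,\frac{dY^2}{n}\,(p^{-\beta}-1).$$

When $\sigma=0$, the number of measurements here may grow arbitrarily slowly.

We give two further results for bounded degree networks. The first shows that the intermediate exponents remain optimal there among unbiased linear estimators, however many rounds are used.

**Proposition 7.** *Let $\beta\le d\le n$. Draw a schedule of dimension at most $k$, together with square-integrable weights $\alpha_{i,t}$, without reference to the model or the outcomes. Let $u$ be the fraction of individuals ever treated. If $\frac1n\sum_{i,t}\alpha_{i,t}Y_{i,t}^{\rm obs}$ is unbiased on $\mathcal D(Y,d)$, then its worst-case variance on that class is at least*

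$$\frac{dY^2}{2n}\Big(\frac{c_\beta}{\mathbb E\,u^{2\beta-k}}-1\Big).$$

The second concerns noise. Take $m=\beta$, repeat each factorial measurement $R$ times, and average the repetitions. Let $\widehat\partial_{i,A}$ be the mixed difference of individual $i$'s averaged outcomes. Set

$$\tau^2=2^\beta\sigma^2/R,\qquad\lambda=2\tau\sqrt{\beta\log(e/p)},\qquad\psi(x)=\operatorname{sign}(x)(|x|-\lambda)_+ .$$

**Proposition 8.** *If $np^\beta\ge d$, the estimator $\frac1n\sum_i\sum_{A\ne\emptyset}\theta_{|A|}\,\psi(\widehat\partial_{i,A})$ has risk on $\mathcal D(Y,d)$ at most*

$$C_\beta\Big(\frac{dY^2}{np^\beta}+\frac{d^{2\beta}\sigma^2\log(e/p)}{R}\Big).$$

So for fixed $\beta$, $d$, $Y$ and $\sigma>0$, the condition $np^\beta\to\infty$ suffices for consistency, provided $R/\log(e/p)\to\infty$. The bound (1) needs $np^{2\beta}\to\infty$.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

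**Discussion.** The gains for $k\ge2$ require that treatment can be withdrawn. The absence of carryover is already part of the model of [3], but it is a stronger practical commitment once individuals leave treatment.

The lower bounds have two limitations. The cap $4^{-kN}Y^2$ in Theorem 3 comes from the proof, and we do not claim that it is sharp. Also, the hard instances for that theorem are dense networks. For bounded degree and $k<\beta$, our bound with exponent $2\beta-k$ covers only the estimators of Proposition 7. Theorem 6 has neither limitation.

## 4 An Exact Comparison for Quadratic Outcomes

Let $\beta=m=2$ and $x=2/p$. The rollout of [3] measures $\emptyset$, $\{1\}$ and $\{1,2\}$. The factorial design adds the single measurement $\{2\}$. Without noise, each estimator has the form $\frac1n\sum_{i,S}c_{i,S}W_S$ for random weights $W_S$. Enumerating the cohorts of the members of $S$ gives the following variances of $W_S$.

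| Effect | Rollout | Factorial | Rollout, $p=0.05$ | Factorial, $p=0.05$ |
|---|---|---|---|---|
| First order | $(x-1)^2(x-2)/2$ | $(x-2)/2$ | 28,899 | 19 |
| Second order | $(x-1)(x-2)$ | $x(x-2)/2$ | 1,482 | 760 |

The rollout is least accurate on the first-order effects, which are the easiest to observe. At a 5% budget, one extra measurement lowers the largest of these variances by a factor of about 38.

## 5 Conclusion

Withdrawing treatment lowers the budget exponent from the $2\beta$ of [3] to the optimal value $\beta$, with no knowledge of the network and no additional exposure. For networks of bounded influence, the dimension of the schedule determines the exponent at every intermediate level of reversibility. Two questions remain open. One is the exact number of measurements needed for each intermediate exponent, which our results place between $2^k$ and $N_k$. The other is whether nonlinear use of individual outcomes can improve the intermediate exponents on bounded degree networks.

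## References

[1] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

[2] G. S. Bhat and C. D. Savage. Balanced Gray codes. *Electronic Journal of Combinatorics*, 3:R25, 1996.

[3] M. Cortez, M. Eichhorn and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022. arXiv:2205.14552.

[4] M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu. Exploiting neighborhood interference with low order interactions under unit randomized design. *Journal of Causal Inference*, 2023. arXiv:2208.05553.

[5] M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu. Analysis of two-stage rollout designs with clustering for causal inference under network interference. *AISTATS*, 2025. arXiv:2405.05119.

[6] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

[7] Z. Dvir and S. Moran. A Sauer–Shelah–Perles lemma for sumsets. arXiv:1806.05737, 2018.

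[8] P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

[9] J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 21, 1950.

[10] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

[11] V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

[12] V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

[13] D. E. Knuth. *The Art of Computer Programming*, Vol. 4A, Section 7.2.1.1. Addison-Wesley, 2011.

[14] C. L. Yu, E. M. Airoldi, C. Borgs and J. T. Chayes. Estimating total treatment effect in randomized experiments with unknown network structure. arXiv:2205.12803, 2022.

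## A Variance Calculations

We begin with two general lemmas. Consider an estimator $\sum_Aw_A\bar Y(A)$ with deterministic weights. Let $W_S$ be its value when every outcome equals $z_S$ and there is no noise. Note that $W_S$ depends only on the cohort labels of the members of $S$.

**Lemma 9.** *If $\operatorname{Var}W_S\le V$ for all $|S|\le\beta$, the estimator has variance at most $(V\Gamma+\sigma^2\|w\|_1^2)/n$.*

*Proof.* The noise is independent of the labels and contributes $\sigma^2\|w\|_2^2/n\le\sigma^2\|w\|_1^2/n$. The rest of the estimator is $\frac1n\sum_iX_i$, where $X_i=\sum_Sc_{i,S}W_S$.

Weights of disjoint sets are independent, and every covariance is at most $V$ in absolute value. Hence

$$\operatorname{Var}\sum_iX_i\le V\sum_{i,i'}\sum_{S\cap S'\neq\emptyset}|c_{i,S}||c_{i',S'}|\le V\sum_jL_j^2=nV\bar L^2.$$

For the other bound, the triangle inequality gives $\operatorname{Var}X_i\le VY_{\max}^2$. Take the Hoeffding decomposition $X_i-\mathbb EX_i=\sum_{\emptyset\ne S\subseteq\mathcal N_i}X_{i,S}$ with respect to the independent labels. Components indexed by different sets are orthogonal, and a nonempty $S$ lies in at most $d_{\rm out}$ neighborhoods. By Cauchy–Schwarz,

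$$\operatorname{Var}\sum_iX_i=\sum_{S\ne\emptyset}\Big\|\sum_{i:\,S\subseteq\mathcal N_i}X_{i,S}\Big\|_2^2\le d_{\rm out}\sum_i\operatorname{Var}X_i\le nVd_{\rm out}Y_{\max}^2.\qquad\square$$

**Lemma 10.** *Let $m\ge\beta$. For each $r\in[\beta]$, let $D_r$ be a fixed linear combination of the $\bar Y(A)$ such that*

1. *$\mathbb ED_r=\Delta^rF(0)$;*
2. *the absolute values of its coefficients sum to at most $2^r$;*
3. *it vanishes on $z_S$ for every labeling, whenever $|S|<\min\{r,k\}$.*

*Then $\sum_r\binom{m/p}{r}D_r$ is unbiased with variance at most*

$$\Big(\frac{2em}{\beta}\Big)^{2\beta}\Big(\frac{\Gamma}{np^{2\beta-k}}+\frac{\sigma^2}{np^{2\beta}}\Big).$$

*Proof.* Unbiasedness follows from (2). We use the bounds

$$0\le\binom{m/p}{r}\le\frac{m^r}{r!\,p^r},\qquad\sum_{r=1}^\beta\frac{(2m)^r}{r!}\le\Big(\frac{2m}{\beta}\Big)^\beta\sum_{r=1}^\beta\frac{\beta^r}{r!}\le\Big(\frac{2em}{\beta}\Big)^\beta.\tag{6}$$

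They give $\|w\|_1\le(2em/\beta)^\beta p^{-\beta}$.

The value of $D_r$ on $z_S$ is at most $2^r$ in absolute value. It is zero unless $|S|\ge\min\{r,k\}$ and every member of $S$ belongs to a cohort. Its $L^2$ norm is therefore at most $2^rp^{\min\{r,k\}/2}$. Since $r-\min\{r,k\}/2\le\beta-k/2$, the bounds (6) give $\|W_S\|_2\le(2em/\beta)^\beta p^{k/2-\beta}$. Now apply Lemma 9. $\square$

### A.1 Partial Reversal

*Proof of Theorem 2.* Consider a set of individuals that receives all treatment combinations. It has at most one member in each of the cohorts $1,\dots,k-1$. It has at most one member in the remaining cohorts together, because their sets of treated rounds are nested. It has no member outside the cohorts. So the dimension is at most $k$.

We check the conditions of Lemma 10 for (3). Grouping the terms by $j=|A|+\ell$ and using Vandermonde's identity gives

$$\mathbb ED_r=\sum_j(-1)^{r-j}\binom rjF(jh)=\Delta^rF(0).$$

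The absolute values of the coefficients sum to $2^r$. If $S$ misses one of the cohorts $1,\dots,a_r$, the alternating sum over $A$ vanishes on $z_S$. If $r\ge k$ and $S$ misses all of the cohorts $k,\dots,\beta$, the alternating sum over $\ell$ vanishes. So a nonzero value requires $S$ to meet at least $\min\{r,k\}$ cohorts. Lemma 10 with $m=\beta$ completes the proof. $\square$

### A.2 The Factorial Design

*Proof of Theorem 5.* Since $\mathbb E\partial_A=\Delta^{|A|}F(0)$, unbiasedness follows from (2). By (6), $\|w\|_1\le(2em/(\beta p))^\beta$.

We have $W_\emptyset=0$, so let $S\ne\emptyset$. If some member of $S$ has no cohort, then $W_S=0$. Otherwise, let $T$ be the set of cohorts that meet $S$. By inclusion–exclusion, $\partial_A$ takes the value $\mathbb I(A=T)$ on $z_S$, so $W_S=\theta_{|T|}$.

The $\theta_r$ are nondecreasing, so $0\le W_S\le\theta_\beta$. Unbiasedness gives $\mathbb EW_S=1$. Therefore

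$$\operatorname{Var}W_S\le\theta_\beta-1=\prod_{i=0}^{\beta-1}\Big(1+\frac{m}{m-i}\,(p^{-1}-1)\Big)-1\le\kappa_m(p^{-\beta}-1).$$

The last step expands the product and bounds each partial product of the factors $m/(m-i)$ by $\kappa_m$. Now apply Lemma 9. $\square$

### A.3 Strict Budgets and Limited Spells

To enforce budget $p$, draw the cohorts with $(1-\epsilon)p$ in place of $p$. If they contain more than $pn$ individuals, treat nobody and output $0$. By Bernstein's inequality and $|\mathrm{TTE}|\le Y$, this adds at most

$$Y^2\exp(-\epsilon^2np/2)\tag{7}$$

to the risk.

If a design uses $N_0\le N$ measurements, repeat each of them $\lfloor N/N_0\rfloor\ge N/(2N_0)$ times in succession and average. This divides the noise term by the number of repetitions. It changes neither the dimension nor the number of spells.

*Upper bound in Theorem 3.* Apply these modifications to Theorem 2 with $\epsilon=1/2$. The term (7) is at most $8Y^2/(np)\le8\rho$. $\square$

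*Upper bound in Theorem 6.* Apply them to Theorem 5 with $m$ and $\epsilon$ fixed. The noise term is $o(dY^2/(np^\beta))$ by hypothesis. So is (7), because $np\to\infty$. Since $p\le1/2$, the ratio of the risk to $\frac{dY^2}{n}(p^{-\beta}-1)$ has limit superior at most $\kappa_m(2(1-\epsilon)^{-\beta}-1)$. Let $m\to\infty$ and $\epsilon\to0$. $\square$

*Proof of Corollary 4.* A schedule with $N$ measurements has dimension at most $\log_2N$, and $N_\beta=2^\beta$. So part 1 follows from Theorem 3.

For part 2, suppose that $j$ individuals receive all $2^j$ combinations. Add an untreated round at each end of the schedule. Their joint assignment now follows a closed walk through all $2^j$ patterns, so it changes at least $2^j$ times. Each individual changes at most $2s$ times. Hence $2^{j-1}\le sj$, the dimension is at most $k$, and the lower bound of Theorem 3 applies.

For the upper bound we use balanced Gray codes [2, 13]: for every $k$, there is a cyclic ordering of $\{0,1\}^k$ in which each step flips one coordinate, and the flip counts of any two coordinates differ by at most $2$. These counts are even and sum to $2^k$. So each is at most $2\lceil2^{k-1}/k\rceil\le2s$.

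Take base cohorts $1,\dots,\beta-k$ and disjoint blocks $E_0,\dots,E_{\beta-k}$, each of $k$ further cohorts. In phase $\ell$, treat the first $\ell$ base cohorts, and run through the subsets of $E_\ell$ along the Gray cycle, starting from the empty set. Then switch $E_\ell$ off. Each individual has at most $s$ spells, and there are $2^k(\beta-k+1)\le2^\beta$ measurements.

For $r\le k$, let $D_r=\partial_A$ for some $A\subseteq E_0$ of size $r$. For $r>k$, let

$$D_r=\sum_{\ell=0}^{r-k}\binom{r-k}{\ell}\sum_{A\subseteq E_\ell}(-1)^{r-\ell-|A|}\,\bar Y([\ell]\cup A).$$

The first two conditions of Lemma 10 hold as in A.1. The third holds because each inner sum vanishes on any monomial that misses a cohort of $E_\ell$. The number of cohorts lies between $\beta$ and a function of $\beta$. So Lemma 10 and the two modifications above give risk at most $C_\beta\rho$. $\square$

### A.4 Thresholding the Noise

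*Proof of Proposition 8.* Write $\widehat\partial_{i,A}=b_{i,A}+e_{i,A}$. Here $b_{i,A}$ is the sum of $c_{i,S}$ over the sets $S$ whose members all have cohorts and whose set of cohorts is $A$. The error $e_{i,A}$ is a centered Gaussian of variance at most $\tau^2$. For all real $b$ and $x$,

$$|\psi(b+x)-b|\le2\lambda\,\mathbb I(b\ne0)+(|x|-\lambda)_+ .$$

So the estimator differs from the noiseless $\widehat{\mathrm{TTE}}_{{\rm F},\beta}$ by at most $2\lambda Z+Z'$, where

$$Z=\frac1n\sum_i\sum_{S\subseteq\mathcal N_i,\ 1\le|S|\le\beta}W_S,\qquad Z'=\frac1n\sum_i\sum_{A\ne\emptyset}\theta_{|A|}(|e_{i,A}|-\lambda)_+ .$$

The variable $Z$ is the noiseless estimator for a model with $Y_{\max}\le d^\beta$. By Theorem 5 and $np^\beta\ge d$, we have $\mathbb EZ^2\le(1+e^\beta)d^{2\beta}$.

The standard normal density satisfies $\phi(x+y)\le\phi(x)e^{-y^2/2}$ for $x,y\ge0$. This gives $\mathbb E(|e_{i,A}|-\lambda)_+^2\le\tau^2(p/e)^{2\beta}$. Also $\sum_A\theta_{|A|}\le(e/p)^\beta$, so $\|Z'\|_2\le\tau$. The triangle inequality and Theorem 5 finish the proof. $\square$

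## B Lower Bounds

### B.1 Unrestricted Schedules

*Lower bound in Theorem 6.* Fix $G$ disjoint groups of $d$ individuals. Use a uniformly random permutation to assign $n$ distinct roles to the individuals. The first $\beta$ roles form the set $S_1$, the next $\beta$ form $S_2$, and so on up to $S_G$.

Let $\alpha=\sqrt{Gp^\beta}$. Independently of the roles, draw $q\sim\mathrm{Beta}(\alpha/2,\alpha/2)$, and then draw conditionally independent signs $\xi_1,\dots,\xi_G$ with mean $\mu=2q-1$. Members of group $g$ have outcome $Y\xi_gz_{S_g}$, and everyone else has outcome $0$. This model lies in $\mathcal D(Y,d)$, and $\mathrm{TTE}=\frac{dY}{n}\sum_g\xi_g$.

We give the procedure extra information. It learns an individual's role when that individual is first treated, and it learns $\xi_g$ once all the roles of $S_g$ have appeared. At the end, we reveal further individuals until exactly $\lfloor pn\rfloor$ roles are known. The original observations can be simulated from this information.

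Given the past and all the signs, each new role is uniform among the unrevealed roles. So the sequence of revealed roles is a uniform sample without replacement, independent of the signs. In particular, the number $H$ of revealed signs satisfies $\mathbb EH\le Gp^\beta=\alpha^2$.

Let $v=\mathbb E(1-\mu^2)=\alpha/(\alpha+1)$. Given $H$ signs, the posterior mean of $\mu$ is their sum divided by $\alpha+H$, and it has mean squared error $v/(\alpha+H)$. Given the revealed roles, the Bayes risk for $\sum_g\xi_g$ is therefore

$$v(G-H)+\frac{v(G-H)^2}{\alpha+H}=v(G+\alpha)\,\frac{G-H}{\alpha+H}.$$

This is convex and decreasing in $H$. By Jensen's inequality, its expectation is at least

$$\frac{vG^2(1-p^\beta)}{\alpha+\alpha^2}=\frac{G^2(1-p^\beta)}{(1+\alpha)^2}.$$

This proves (5). If $np^\beta/d\to\infty$, the right side of (5) equals $(1-o(1))\frac{dY^2}{n}(p^{-\beta}-1)$. $\square$

### B.2 Linear Estimators on Schedules of Bounded Dimension

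On a schedule of dimension $k$, an interaction of order $\beta$ coincides with a combination of interactions of order at most $k$. This is the classical fact in [7, 8]. We include its proof because we need a bound on the coefficients. For $I\in[n]^\beta$ and $A\subseteq[\beta]$, let $I_A$ be the subtuple in the positions $A$. Put $B=2^{\beta^2}$.

**Lemma 11.** *Suppose that a schedule has dimension at most $k$, and let $I\in[n]^\beta$. There are numbers $\lambda_A$ with $\sum_A|\lambda_A|\le B$ such that $z_I^t=\sum_{|A|\le k}\lambda_Az^t_{I_A}$ in every round $t$.*

*Proof.* If $|A|>k$, some treatment pattern never occurs on $I_A$. This also holds when $I_A$ has repeated entries. The indicator of that pattern is a product of factors $z_{I_l}$ and $1-z_{I_l}$, and it vanishes in every round. Expanding it writes $z_{I_A}$ as a signed sum of fewer than $2^\beta$ monomials indexed by proper subsets of $A$.

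Start from $z_I$, and repeatedly replace all the monomials of highest degree in this way. There are at most $\beta$ passes. Each multiplies the sum of the absolute coefficients by at most $2^\beta$. $\square$

*Proof of Proposition 7.* Noise only adds variance, so we omit it. Fix $G=\lfloor n/d\rfloor$ disjoint groups of size $d$, and let

$$W_g(S)=\frac1d\sum_{i\in\text{group }g}\ \sum_t\alpha_{i,t}z^t_S.$$

Consider the model in which group $g$ has outcome $Yz_S$ and everyone else has outcome $0$. Unbiasedness for this model gives $\mathbb EW_g(S)=\mathbb I(S\neq\emptyset)$ for $|S|\le\beta$.

Let $I$ be an independent uniform tuple of $\beta$ distinct individuals, and let $U$ be the set of individuals ever treated. Then $W_g(I)=0$ unless $I\subseteq U$. By Lemma 11 and Cauchy–Schwarz,

$$1\le B\sum_{|A|\le k}\mathbb E\big[|W_g(I_A)|\,\mathbb I(I_A\subseteq U)\,u^{\beta-|A|}\big]\le B\sum_{|A|\le k}\|W_g(I_A)\|_2\,\big(\mathbb Eu^{2\beta-k}\big)^{1/2}.$$

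So there is a size $r_g\le k$ for which the average of $\operatorname{Var}W_g(S)$ over sets of that size is at least $(4^\beta B^2\,\mathbb Eu^{2\beta-k})^{-1}-1$.

Draw disjoint uniformly random sets $S_g$ of sizes $r_g$, and independent uniform signs. Give group $g$ the outcome $\pm Yz_{S_g}$. Averaging over the signs removes the covariances between groups. The average variance of the estimator is then $(dY/n)^2\sum_g\mathbb E_{S_g}\operatorname{Var}W_g(S_g)$. The claim follows from $dG\ge n/2$. $\square$

### B.3 Arbitrary Procedures on Schedules of Bounded Dimension

We hide interactions of order $\beta$ in a Gaussian background of interactions of order at most $k$. The shift of the background that imitates them depends on the schedule, which in turn depends on the data. The next lemma handles this dependence.

**Lemma 12.** *Let $\xi$ be a standard Gaussian vector. Under $\mathbb P_\nu$, for $\nu\in\{0,1\}$, we observe $y_t=\langle u_t,\xi\rangle+\nu h_t$ for $t\le N$, where $(u_t,h_t)$ is a fixed function of $y_1,\dots,y_{t-1}$. Let $\mathcal E$ be the event that some $v$ with $\|v\|\le b$ satisfies $\langle u_t,v\rangle=h_t$ for all $t$. Then every event $\mathcal A$ determined by the observations satisfies*

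$$\mathbb P_1(\mathcal A)-\mathbb P_0(\mathcal A)\le\mathbb P_1(\mathcal E^c)+b/2.$$

*Proof.* Stop the experiment just before $y_t$ if the first $t$ equations have no solution of norm at most $b$. Until then, let $v_t$ be their solution of minimum norm, with $v_0=0$. Its projection onto the span of $u_1,\dots,u_{t-1}$ is $v_{t-1}$, so the increments $v_t-v_{t-1}$ are orthogonal. Also, $y_j=\langle u_j,\xi+\nu v_t\rangle$ for all $j\le t$.

If $u_t$ lies in the earlier span, then $y_t$ is the same function of the past under both laws. Otherwise, let $e_t$ be the unit vector along the component of $u_t$ orthogonal to that span. Given the past, observing $y_t$ is equivalent to observing $\langle e_t,\xi\rangle+\nu\langle e_t,v_t\rangle$, through a map that does not depend on $\nu$. The variable $\langle e_t,\xi\rangle$ is conditionally standard normal.

By the chain rule, the Kullback–Leibler divergence between the stopped experiments is $\frac12\mathbb E\sum_t\|v_t-v_{t-1}\|^2\le b^2/2$. By Pinsker's inequality, their total variation distance is at most $b/2$. The experiment is stopped exactly on $\mathcal E^c$, which gives the claim. $\square$

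*Lower bound in Theorem 3.* We bound the two terms of $\rho$ separately.

**Step 1: two simple bounds.** Suppose that $\sigma>0$, and put $\delta_0=\min\{Y/\beta,\ \sigma p^{-\beta}/\sqrt{nN}\}$. Compare the zero model with the model $Y_i(\mathbf z)=\delta_0(\frac1n\sum_jz_j)^\beta$. The latter has $\mathrm{TTE}=Y_{\max}=\delta_0$ and $L_j\le\beta\delta_0\le L$.

Each outcome differs between the two models by at most $\delta_0p^\beta$. So the divergence between the transcripts is at most $nN\delta_0^2p^{2\beta}/(2\sigma^2)\le1/2$. Pinsker's inequality and the two-point bound give

$$\mathcal R_k\ge\frac1{16}\min\Big\{\frac{Y^2}{\beta^2},\ \frac{\sigma^2}{nNp^{2\beta}}\Big\}.\tag{8}$$

Next, let $d=\min\{n,\lfloor L^2/Y^2\rfloor\}$. The linear models in $\mathcal D(Y,d)$ belong to $\mathcal I(Y,L)$. Applying (5) with polynomial degree $1$ gives

$$\mathcal R_k\ge\frac{dY^2}{32n}\ge\frac1{64}\min\{Y^2,\ L^2/n\}.\tag{9}$$

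**Step 2: the priors.** Define

$$a=\frac{Y}{100\beta(\beta+2)},\qquad K=100\cdot2^{\beta+kN},\qquad M=\Big\lceil\frac{nY^2}{KL^2}\Big\rceil,\qquad G=KM,$$

$$\delta^2=\frac{a^2}{2500\cdot2^{2\beta+1}B^2\,(K^2+Gp^{2\beta-k})}.$$

Since $nY^2/L^2\le G\le K+nY^2/L^2$, we have

$$\delta^2\ge c_\beta\min\Big\{4^{-kN}Y^2,\ \frac{L^2}{np^{2\beta-k}}\Big\}.$$

In view of (8), it suffices to prove $\mathcal R_k\ge\delta^2/64$. If $\delta^2<160ka^2/G$, then $\delta^2\le Y^2/G\le\min\{Y^2,L^2/n\}$, and (9) proves this. So assume from now on that

$$ka^2/G\le\delta^2/160.\tag{10}$$

For $0\le r\le k$ and $g\in[G]$, draw a uniform tuple $J_{r,g}\in[n]^r$ and a standard Gaussian $\xi_{r,g}$. Also draw uniform tuples $I_1,\dots,I_M\in[n]^\beta$. All draws are independent. Under the prior $\mathbb P_\nu$, for $\nu\in\{0,1\}$, every individual has the same outcome function

$$f_\nu(\mathbf z)=\frac aG\sum_{r=0}^k\sum_{g=1}^G\xi_{r,g}\,z_{J_{r,g}}+\nu\,\frac\delta M\sum_{g=1}^Mz_{I_g}.$$

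The coefficients $c$ in this display satisfy $\sum\mathbb E|c|\le(k+2)a$ and $\sum\mathbb Ec^2\le(k+2)a^2/G$, because $\delta\le a/K$. A given individual occurs in a given tuple with probability at most $\beta/n$. Hence $\mathbb EY_{\max}\le Y/100$ and

$$\mathbb EL_j^2\le\frac{\beta n(k+2)a^2}{G}+\beta^2(k+2)^2a^2\le\frac{2L^2}{10^4}.$$

Moreover, $\mathrm{TTE}-\nu\delta$ is centered with variance $ka^2/G$. By Markov's inequality and (10),

$$\mathbb P_\nu\big(\text{model}\notin\mathcal I(Y,L)\big)\le0.02,\qquad\mathbb P_\nu\big(|\mathrm{TTE}-\nu\delta|>\delta/4\big)\le0.1.\tag{11}$$

**Step 3: the effect of adaptivity.** We may let the procedure observe $f_\nu(\mathbf z^t)$ exactly, since it can add the noise itself. Condition on its internal randomness.

Call each entry of each tuple a *slot*. Let $\mathcal F_t$ record all the $\xi_{r,g}$ and the treatment history of each slot through round $t$. This determines the first $t$ observations, and hence the first $t+1$ assignments. Given $\xi$, a specified array of histories occurs exactly when each slot lies in a specified set of individuals. So, given $\mathcal F_t$, the slots are independent, and each is uniform among the individuals who share its history.

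The law of the observations therefore depends on the procedure only through the numbers of individuals to whom it gives each history. By relabeling individuals in order of first treatment, we may assume that it treats only members of the fixed set $U=[\lfloor pn\rfloor]$. This does not change the law of its output under either prior. We now also let $\mathcal F_t$ record which slots lie in $U$. The slots remain conditionally independent and uniform on their possible values.

After round $t$, the treatment histories partition $U$ into *cells*. A *box* in $U^r$ is a product of $r$ cells; for $r=0$ there is one box. Fix $A\subseteq[\beta]$ with $r=|A|\le k$. For a box $Q\subseteq U^r$, let

$$X_Q=\#\{g:J_{r,g}\in Q\},\qquad M_{A,Q}=\#\{g:I_g\in U^\beta,\ (I_g)_A\in Q\}.$$

Summing over the boxes after round $t$, define

$$\Phi_t^A=\sum_Q\frac{M_{A,Q}}{1+X_Q},\qquad\Psi_t^A=\sum_Q\frac{M_{A,Q}(M_{A,Q}-1)}{1+X_Q}.$$

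We use the elementary bound $\mathbb E\frac1{1+X}\le\frac1{q(x+1)}$ for $X\sim\mathrm{Bin}(x,q)$ with $q>0$.

At $t=0$ there is one box. With $p_0=|U|/n\le p$, its counts $X_Q$ and $M_{A,Q}$ are independent with laws $\mathrm{Bin}(G,p_0^r)$ and $\mathrm{Bin}(M,p_0^\beta)$. So $\mathbb E\Phi_0^A\le1/K$ and $\mathbb E\Psi_0^A\le Gp^{2\beta-k}/K^2$.

Round $t+1$ splits each box $Q$ into at most $2^r$ boxes $Q'$, and the proportions $q=|Q'|/|Q|$ are determined by $\mathcal F_t$. Given $\mathcal F_t$, the counts of $Q'$ are independent with laws $\mathrm{Bin}(X_Q,q)$ and $\mathrm{Bin}(M_{A,Q},q)$. Therefore

$$\mathbb E\Big[\frac{M_{A,Q'}}{1+X_{Q'}}\,\Big|\,\mathcal F_t\Big]\le\frac{M_{A,Q}}{1+X_Q},\qquad\mathbb E\Big[\frac{M_{A,Q'}(M_{A,Q'}-1)}{1+X_{Q'}}\,\Big|\,\mathcal F_t\Big]\le q\,\frac{M_{A,Q}(M_{A,Q}-1)}{1+X_Q}.$$

The proportions sum to $1$, so $\Psi_t^A$ is a supermartingale. The mean of $\Phi_t^A$ grows by a factor of at most $2^k$ per round. Under either prior,

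$$\mathbb E\Phi_N^A\le2^{kN}/K,\qquad\mathbb E\Psi_N^A\le Gp^{2\beta-k}/K^2.\tag{12}$$

**Step 4: imitating the signal.** From now on, use the boxes after round $N$. Let $\mathcal G$ be the event that $X_Q>0$ whenever $M_{A,Q}>0$. If $\mathcal G$ fails, then $\sum_A\Phi_N^A\ge1$. So (12) gives $\mathbb P_1(\mathcal G^c)\le0.01$.

In each round, $z_J^t$ takes a common value $z_Q^t$ for all $J$ in a box $Q$. Tuples $I_g\notin U^\beta$ contribute zero in every round. Applying Lemma 11 to the other tuples gives, for every $t$,

$$\sum_gz^t_{I_g}=\sum_{|A|\le k}\sum_Q\gamma_{A,Q}\,z_Q^t,\qquad|\gamma_{A,Q}|\le BM_{A,Q},$$

with coefficients that do not depend on $t$.

On $\mathcal G$, define a vector $v^A$ indexed like $\xi$. If $J_{|A|,g}$ lies in the box $Q$, its entry at $(|A|,g)$ is $K\delta\gamma_{A,Q}/(aX_Q)$. All other entries are zero. Then $v=\sum_Av^A$ satisfies

$$\frac aG\sum_{r,g}v_{r,g}\,z^t_{J_{r,g}}=\frac\delta M\sum_gz^t_{I_g}\qquad\text{for every }t.$$

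Using $1/X\le2/(1+X)$ for $X\ge1$, we get

$$\|v\|^2\le2^\beta\sum_A\|v^A\|^2\le2^{\beta+1}\Big(\frac{BK\delta}{a}\Big)^2\sum_A\big(\Phi_N^A+\Psi_N^A\big).$$

By (12), the bound $2^{kN}\le K$ and the definition of $\delta$, the right side has expectation at most $1/2500$. So with $\mathbb P_1$-probability at least $0.98$, the event $\mathcal G$ holds and $\|v\|\le1/5$.

**Step 5: conclusion.** Apply Lemma 12 with $b=1/5$, conditionally on all the tuples and the internal randomness, and then average. For the output $\widehat{\mathrm{TTE}}$ of the procedure, this gives

$$\mathbb P_1\big(\widehat{\mathrm{TTE}}>\delta/2\big)-\mathbb P_0\big(\widehat{\mathrm{TTE}}>\delta/2\big)\le0.12.$$

This is a statement about the law of the output, so it also holds for the original procedure. Hence $\mathbb P_\nu(|\widehat{\mathrm{TTE}}-\nu\delta|\ge\delta/2)\ge0.44$ for some $\nu$.

By (11), with probability at least $0.32$ under that prior, the model lies in $\mathcal I(Y,L)$ and $|\widehat{\mathrm{TTE}}-\mathrm{TTE}|\ge\delta/4$. The risk is therefore at least $0.32\,\delta^2/16\ge\delta^2/64$. $\square$
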